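# Integer Hulls in Fixed Dimension Need Semidefinite Programs of Size $m^{\Omega(d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every sufficiently large dimension $d$ and every $m\ge d^{C}$, where $C$ is an absolute constant, there is a polytope in $\mathbb R^d$ whose integer hull has no semidefinite lift of size less than $m^{\Omega(d)}$. The polytope is defined by at most $m$ inequalities with coefficients of $O(\log m)$ bits. The bound is unconditional, and its exponent is optimal up to a constant factor. In fixed dimension, point containment in the same integer hull can be decided with an expected number of $O(m)$ arithmetic operations.

## 1 Introduction

Let $P\subseteq\mathbb R^d$ be a polytope defined by $m$ inequalities with coefficients of at most $\varphi$ bits, and let $P_I=\operatorname{conv}(P\cap\mathbb Z^d)$ be its *integer hull*. Althaus, Eisenbrand, Funke and Mehlhorn [1] decide whether a given point lies in $P_I$ in expected time $O(m+\varphi^2\log m)$ for every fixed $d$. As in Lenstra's theorem [16], the dimension affects the constant in the running time but not the exponent. We ask whether this has a geometric counterpart. Is there a convex program of size $f(d)\,(m\varphi)^{O(1)}$ that is feasible exactly for the points of $P_I$?

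A *semidefinite lift of size $r$* of a convex set $Q$ is a representation $Q=\pi(\mathcal D)$, where $\pi$ is affine and $\mathcal D$ is the intersection of an affine space with the cone of positive semidefinite $r\times r$ matrices. A linear extended formulation with $r$ inequalities is the special case of diagonal matrices. The data of a lift may be arbitrary real numbers and need not be efficiently computable.

Listing the vertices of $P_I$ gives a lift of size $(dm\varphi)^{O(d)}$ [5]. We show that semidefinite programming can improve at most the constant in this exponent.

THEOREM 1.1. *There are absolute constants $c,C>0$ with the following property. For all integers $d\ge C$ and $m\ge d^C$ there is a polytope $P\subseteq[-m,m]^d$, defined by at most $m$ inequalities with integer coefficients of absolute value at most $m$, such that every semidefinite lift of $P_I$ has size at least $m^{cd}$.*

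*Moreover, suppose that $Q\supseteq P_I$ has a semidefinite lift of size less than $m^{cd}$. Then there are a point $z^*\in Q$ at distance at least $1/m$ from $P_I$ and an affine function that is nonnegative on $P$, at least $1$ on $P_I$, and less than $m^{-c}$ at $z^*$.*

So no bound of the form $f(d)\,(m\varphi)^{o(d)}$ holds, whatever the function $f$. For $d=\lfloor\log_2m\rfloor$, one can optimize over $P_I$ in polynomial time by the $2^{O(d)}$ algorithm of Luo [17], while every lift has size $m^{\Omega(\log m)}$. We have not optimized the constants, and the theorem says nothing about small dimensions such as two or three.

The bound persists if a small fraction of the integer variables is kept.

COROLLARY 1.1. *Let $P$ be the polytope of Theorem 1.1. Suppose that $P_I=\operatorname{conv}\pi(\{X\in\mathcal D:\sigma(X)\in\mathbb Z^q\})$, where $\mathcal D$ has size $r$ and $\sigma$ is affine. Then $r\ge m^{cd-Cq}$.*

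The proof uses a system of linear equations on an expander graph. Each equation involves a constant number of variables, which keeps $m$ small. The system has no integer solution, because its sum is a parity contradiction. We write the number of solutions as a Fourier sum and discard the frequencies that detect the contradiction. The main work is to show that the truncated sum is still almost nonnegative on every small semidefinite factorization. Lemma 4.4 is the key step.

## 2 Related work

Exponential lower bounds for linear formulations are due to Fiorini et al. [6] and, for the matching polytope, to Rothvoß [21]. Lee, Raghavendra and Steurer [15] proved superpolynomial bounds for semidefinite lifts. Exponential semidefinite bounds, also for the matching polytope, were obtained recently [19, 23]. These are bounds for 0/1 polytopes. Such polytopes have lifts of size $2^d$, so they cannot rule out size $f(d)\,(m\varphi)^{O(1)}$.

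In fixed dimension, lower bounds for generic or random polytopes come from counting arguments [3, 7, 14]. They are smaller than the description of the polytope. Gajarský, Hliněný and Tiwary [8] rule out linear formulations of fixed-parameter size for independent sets of a given cardinality, a problem that is W[1]-hard. We know of no earlier semidefinite lower bound for integer hulls in fixed dimension whose exponent grows with the dimension.

Several of our ingredients have precedents.

* Parity contradictions on expanders were used for extended formulations by Göös, Jain and Watson [10].
* The grouping of Fourier coefficients in Section 5.3 adapts the argument of Grigoriev [12] and Schoenebeck [22].
* Passing from a factorization to squares of low degree is the strategy of [15], which the recent exponential bounds also build on. Lemma 4.3 is a version of this step, and we do not claim the principle as new.
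* Exponential sums were applied to the communication complexity of integer inner products in [9, 13].

The obstacle in fixed dimension is that an integer inner product can be computed modulo any small number with little communication. Its value therefore cannot be hidden from a small factorization, as the usual lifting arguments require. Lemma 4.4 avoids this obstacle. It needs cancellation in just one band of frequencies, and this band stays away from all rationals with small denominator.

## 3 The polytope

Write $[M]=\{0,\dots,M-1\}$. There is an absolute constant $0<h\le1$ such that, for every large even $k$, some cubic graph $(V,E)$ on $k$ vertices has at least $h|V'|$ edges leaving each set $V'$ of at most $k/2$ vertices [2]. Fix such a graph, orient its edges, and let $\partial\in\{0,\pm1\}^{V\times E}$ be the incidence matrix.

Let $p\ge12$ be an even absolute constant, to be chosen in Section 5.4. Throughout, $k$ is sufficiently large in terms of $p$, and $n\ge k^2$ is even. Put
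$$N=n^5,\qquad M=n^{2p},\qquad \Lambda=n^{3p},\qquad \lambda=n^{-p/4},\qquad D=\lfloor hk/32\rfloor .$$

LEMMA 3.1. *After the removal of at most $2D$ edges, some component has at least $15k/16$ vertices.*

*Proof.* If all components had at most $k/2$ vertices, at least $hk/2$ edges would have been removed. So one component has more than $k/2$ vertices. Its complement $V'$ satisfies $h|V'|\le2D\le hk/16$. ∎

We attach *coefficients* $x$ and *variables* $y$ to the vertices and edges.

1. A vertex $v$ has $x_v=(a_1,\dots,a_p)$ and $y_v=(u_1,\dots,u_p)$, both in $[n^2]^p$. Its value is $w_v=\sum_i(-1)^ia_iu_i$.
2. An edge $e$ has $x_e=(a,a')\in[M]\times[M^2]$ and $y_e=(u,u')\in[M]\times\{-M^2,\dots,3M^2-1\}$. Its value is $\tau_e=au+a'-u'$.

Let $\mathcal X$ and $\mathcal Y$ be the sets of all tuples $x=(x_V,x_E)$ and $y=(y_V,y_E)$. Let $\delta\in\mathbb Z^V$ be the indicator vector of one fixed vertex, and define
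$$\rho=\delta-2w,\qquad R(x,y)=\Lambda^{-1}\partial\tau+\rho\ \in\mathbb R^V .$$
For fixed $x$, the function $R_v$ is affine in the $p+6$ variables at $v$ and its three edges. The columns of $\partial$ sum to zero. Hence, for every integer vector $y$, in $\mathcal Y$ or not,
$$\sum_vR_v(x,y)=1-2\sum_vw_v\quad\text{is an odd integer.}\tag{1}$$

The coordinates of $P$ are those of $y$ and, for each $v$, one new coordinate for each quadratic monomial in these $p+6$ variables. The dimension is $C_1k$, where $C_1$ depends only on $p$. Let $L_{v,x}$ be the affine function obtained from $R_v(x,\cdot)^2$ by replacing each quadratic monomial with its coordinate. We define $P$ by
$$L_{v,x}\ge0,\qquad L_{v,x}\ge\pm\frac2kR_v(x,\cdot)-\frac1{k^2}\qquad(v\in V,\ x\in\mathcal X),\tag{2}$$
together with the bound $9n^{8p}$ on the absolute value of each coordinate.

The inequalities at $v$ depend only on the coefficients at $v$ and its edges. So (2) contains at most $3k\,n^{20p}$ distinct inequalities. After multiplication by $k^2\Lambda^2$, their coefficients are integers of absolute value at most $n^{9p}$.

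Put $L_x=\sum_vL_{v,x}$. This function is nonnegative on $P$, and its coefficient vector has $\ell_1$-norm at most $n^{3p}$.

LEMMA 3.2. *For each $x\in\mathcal X$, the inequality $L_x\ge1/k$ is valid for $P_I$. For each $y\in\mathcal Y$ there is a point $\hat y\in P_I$ with $L_x(\hat y)=\sum_vR_v(x,y)^2$ for all $x$.*

*Proof.* At an integer point of $P$, summing (2) gives $L_x\ge\frac2k|\sum_vR_v|-\frac1k$. By (1) this is at least $1/k$. To obtain $\hat y$, give each new coordinate the value of its monomial. Then (2) says that $R_v^2\ge0$ and $(R_v\mp1/k)^2\ge0$. ∎

A *factorization of size $r$* of a matrix $S$ consists of positive semidefinite $r\times r$ matrices $A(x),B(y)$ with $S(x,y)=\operatorname{tr}A(x)B(y)$. Theorem 1.1 will follow from the next statement.

THEOREM 3.1. *If the constant $p$ is large enough, every factorization of*
$$S(x,y)=\sum_vR_v(x,y)^2-\frac1n\qquad(x\in\mathcal X,\ y\in\mathcal Y)$$
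*has size at least $n^k$.*

Since $|R_v|\le10n^p$ on $\mathcal X\times\mathcal Y$, we have $0\le S\le n^{2p+1}$.

## 4 Matrix-valued functions

We identify $\mathbb Z_N$ with $\{-N/2,\dots,N/2-1\}$, which defines $|\theta|$ for $\theta\in\mathbb Z_N$. We write $\chi(t)=\exp(2\pi it/N)$. Unless stated otherwise, expectations and $L^2$-norms refer to the uniform distribution.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We will often use two facts about operators between $L^2$-spaces. Their norms multiply under tensor products. Their norms are also unchanged when they are applied entrywise to matrix-valued functions with the Frobenius norm.

A quantity is *negligible* if its absolute value or norm is at most $N^{O(k)}\lambda^{D/2}$. We write $\approx$ for equality up to a negligible quantity. **The constants in $N^{O(k)}$ never depend on $p$ or on the sizes of the matrices.**

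**4.1 Exponential sums.** The large sieve [18] states that
$$\sum_j\Big|\sum_{u\in[M']}z_u\exp(2\pi it_ju)\Big|^2\le(M'+1/\eta)\sum_u|z_u|^2$$
whenever the points $t_j$ have mutual distance at least $\eta$ modulo $1$.

Let $\kappa_{M'}(t)$ be the squared norm of the operator on $L^2([M'])$ that maps $f$ to $a\mapsto\mathbb E_u\exp(2\pi i\,tau)f(u)$. Always $\kappa_{M'}(t)\le1$. The large sieve for the points $ta$, $a\in[M']$, gives
$$\kappa_{M'}(t)\le\frac{2}{M'^2|t|}\qquad\text{for }0<|t|\le1/M'.\tag{3}$$

Call $\theta\in\mathbb Z_N$ *intermediate* if $n^2\le|\theta|\le14n^2$.

LEMMA 4.1. *Let $V'\subseteq V$, and let $\theta\in\mathbb Z_N^{V'}$ have at least $j$ intermediate coordinates. If $F(y_{V'})$ is matrix-valued and $\|F\|_F\le1$ everywhere, then*
$$\mathbb E_{x_{V'}}\big\|\mathbb E_{y_{V'}}\chi(\theta\cdot\rho_{V'})F(y_{V'})\big\|_F^2\le\lambda^{2j}.$$

*Proof.* Up to a constant phase, the operator is a tensor product with $p$ factors for each $v\in V'$. Each has squared norm $\kappa_{n^2}(\pm2\theta_v/N)$. If $\theta_v$ is intermediate, then $2n^{-3}\le|2\theta_v/N|\le n^{-2}$, and (3) bounds this squared norm by $1/n$. ∎

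For an edge, we prescribe the approximate value of $\tau_e/\Lambda$. Given $\omega\in\mathbb Z_N$ and $x_e=(a,a')$, choose $u\in[M]$ and $\zeta_e\in[\Lambda/n]$ uniformly and independently. Set
$$y_e=(u,\ au+a'-\Lambda\omega-\zeta_e).\tag{4}$$
This point lies in the allowed range, and $\tau_e=\Lambda\omega+\zeta_e$. Let $K_\omega f(x_e)$ be the expectation of $f(y_e)$.

LEMMA 4.2. *We have $\|K_\omega\|\le2$ and $\|K_\omega-K_0\|\le\lambda$.*

*Proof.* Extend $f(u,\cdot)$ by zero to $\mathbb Z$. Both operators have the form
$$f\mapsto\mathbb E_u\sum_\tau\gamma(\tau)f(u,au+a'-\tau)$$
for a finitely supported function $\gamma$. To bound the squared norm of the image, extend the sum over $a'$ to $\mathbb Z$ and apply Parseval's identity in $a'$. The range of $u'$ is four times as long as that of $a'$. So the squared operator norm is at most
$$4\sup_{|t|\le1/2}|\hat\gamma(t)|^2\kappa_M(t).$$

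For $K_\omega$ we have $|\hat\gamma|\le1$. For $K_\omega-K_0$,
$$|\hat\gamma(t)|=|\exp(2\pi it\Lambda\omega)-1|\cdot|\mathbb E\exp(2\pi it\zeta_e)|\le\min\Big\{2,\ \pi|t|\Lambda N,\ \frac{n}{\Lambda|t|}\Big\}.$$
If $|t|\le1/M$, the first two bounds and (3) give $|\hat\gamma|^2\kappa_M\le4\pi\Lambda N/M^2=4\pi n^{5-p}$. Otherwise the third bound gives $|\hat\gamma|^2\le n^{2-2p}$. Finally, $16\pi n^{5-p}\le\lambda^2$. ∎

**4.2 Square roots of low degree.** For $\omega\in\mathbb Z_N^E$, let $K_\omega=\bigotimes_eK_{\omega_e}$.

LEMMA 4.3. *Let $B(y_E)$ be positive semidefinite with trace at most $1$. There are matrix-valued functions $G(\omega,x_E)$ and $G'(\omega,x_E)$ such that*

1. $G^*G=K_\omega B(x_E)$;
2. *$G'$ is a sum of functions that each depend on at most $D$ coordinates of $\omega$;*
3. *$\mathbb E_{x_E}\|G-G'\|^2\le N^{O(k)}\lambda^D$ for every $\omega$.*

*Proof.* We use an inequality of Powers–Størmer type [20]. For positive semidefinite $X$ and $Y$,
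$$\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F.\tag{5}$$
Indeed, if $z$ is a unit eigenvector of $X-Y$ with eigenvalue $\mu$, then
$$|z^*(X^2-Y^2)z|=|\mu|\,z^*(X+Y)z\ge\mu^2.$$
Square this and sum over an orthonormal eigenbasis.

Let $\mathbf e_s$, $s\in\mathbb Z_N$, be the unit vectors. Put $t(0)=\mathbf e_0$ and $t(s)=\mathbf e_0+\sqrt\lambda\,\mathbf e_s$ for $s\ne0$.

We process the edges one at a time. We maintain a matrix $\Phi$ that depends on $x_e$ for processed edges and on $y_e$ for the others, but not on $\omega$. The invariant is that applying $K_{\omega_e}$ to $B$ for all processed edges gives $G^*G$, where
$$G=\Phi\cdot\Big(\bigotimes_{e\text{ processed}}t(\omega_e)\otimes I\Big).\tag{6}$$
Initially $\Phi=B^{1/2}$.

To process $e$, let $\Gamma=\Phi^*\Phi$ and $X_s=(K_s\Gamma)^{1/2}$, with $K_s$ acting on $y_e$. The new matrix $\Phi'$ is the row of blocks $X_0$ and $\lambda^{-1/2}(X_s-X_0)$, $s\ne0$. Then $\Phi'(t(s)\otimes I)=X_s$, so the invariant is preserved. By (5),
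$$\|\Phi'^*\Phi'\|_F=\|\Phi'\Phi'^*\|_F\le\|K_0\Gamma\|_F+\lambda^{-1}\sum_{s\ne0}\|(K_s-K_0)\Gamma\|_F .$$
By Lemma 4.2, each step multiplies the $L^2$-norm of $\|\Phi^*\Phi\|_F$ by at most $N+1$. At the end, $\mathbb E\|\Phi\|^2\le(N+1)^{|E|}$.

Expanding (6) gives one term for each $J\subseteq E$. This term depends on $\omega$ only through $\omega_J$ and has norm at most $\lambda^{|J|/2}\|\Phi\|$. Let $G'$ be the sum of the terms with $|J|\le D$. Then $\|G-G'\|\le2^{|E|}\lambda^{D/2}\|\Phi\|$. ∎

**4.3 Truncating a positive definite sequence.** If $U$ is unitary, the sequence $\langle Z,U^sZ\rangle$ is positive definite. Its partial sum over $|s|<T$ can nevertheless be negative, even if the terms with $T\le|s|\le4T$ vanish. The next lemma excludes this when the vanishing is caused separately by each of two independent groups of variables.

For matrix-valued functions of $(x_V,y_V)$, put $\langle Z,Z'\rangle=\mathbb E\operatorname{tr}Z^*Z'$. Let $U$ be multiplication by $\chi(\mathbf 1\cdot\rho)$, and let $T=3n^2$. Call $\theta\in\mathbb Z_N^V$ *small* if $|\theta_v|\le n^2$ for all but at most $k/16$ vertices.

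LEMMA 4.4. *Let*
$$Z=\sum_i\chi(\theta^i\cdot\rho)\,H_i(y_V)\,\alpha(x_V)$$
*be a sum of at most $N^{|E|}$ terms. Suppose that every $\theta^i$ is small and that the matrices $H_i$ and $\alpha$ have Frobenius norm at most $1$ everywhere. Then*
$$\sum_{|s|<T}\langle Z,U^sZ\rangle\ge-N^{O(k)}\lambda^{D/2}.$$

*Proof.* Split $V$ into two halves of size $k/2$. Accordingly write $x_V=(x_1,x_2)$, $y_V=(y_1,y_2)$ and $\rho=\rho_1+\rho_2$, where $\rho_j$ is supported on the $j$th half. Put $\varepsilon=\lambda^D$ and $Z_s=U^sZ$. Since the vectors $\theta^i$ are small, the following holds.

> $(*)$ If $T\le|s|\le4T$, then $\theta^{i'}-\theta^i+s\mathbf 1$ has at least $3k/8\ge D$ intermediate coordinates in each half.

*Step 1: the first half provides a projection.* Fix $(x_1,y_2)$, and let $\mathcal H$ be the $L^2$-space of vector-valued functions of $y_1$. Define linear maps into $\mathcal H$ by
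$$\psi_{s,i}:\ z\mapsto\chi\big((\theta^i+s\mathbf 1)\cdot\rho_1\big)\,H_i(y_1,y_2)\,z .$$
They have Frobenius norm at most $1$. For fixed $(x_V,y_2)$ we regard $Z_s$ as the map
$$Z_s=\sum_i\chi\big((\theta^i+s\mathbf 1)\cdot\rho_2\big)\,\psi_{s,i}\,\alpha(x_V).\tag{7}$$

Let $\Psi_-$ be the row of all blocks $\psi_{s,i}$ with $-T\le s<0$. Let $\Psi_+$ be the row of those with $T\le s<2T$. The blocks of $\Psi_-^*\Psi_+$ are
$$\mathbb E_{y_1}\,\chi\big((\theta^{i'}-\theta^i+(s'-s)\mathbf 1)\cdot\rho_1\big)\,H_i^*H_{i'},\qquad T<s'-s<3T .$$
By $(*)$ and Lemma 4.1, $\mathbb E_{x_1}\|\Psi_-^*\Psi_+\|^2\le N^{O(k)}\varepsilon^2$ for every $y_2$.

Let $\Pi=\Pi(x_1,y_2)$ be the orthogonal projection of $\mathcal H$ onto the span of the eigenvectors of $\Psi_-\Psi_-^*$ with eigenvalue at least $\varepsilon$. Then
$$\|(I-\Pi)\Psi_-\|^2\le\varepsilon,\qquad\|\Pi\Psi_+\|^2\le\varepsilon^{-1}\|\Psi_-^*\Psi_+\|^2 .$$
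Applied for each $(x_V,y_2)$, the map $\Pi$ is also an orthogonal projection for $\langle\cdot,\cdot\rangle$. By (7),
$$\Pi Z_s\approx Z_s\quad(-T\le s<0),\qquad\Pi Z_s\approx0\quad(T\le s<2T).\tag{8}$$

*Step 2: the second half gives orthogonality after projecting.* We claim that for $\Pi',\Pi''\in\{I,\Pi\}$,
$$\langle\Pi'Z_s,\ U^t\,\Pi''Z_{s'}\rangle\approx0\qquad\text{if }T\le|s'+t-s|\le4T.\tag{9}$$
Let $U_1$ be multiplication by $\chi(\mathbf 1\cdot\rho_1)$ on $\mathcal H$. By (7), the inner product is a sum over $i,i'$ of the terms
$$\mathbb E_{x_1,x_2}\operatorname{tr}\Big(\alpha\alpha^*\ \mathbb E_{y_2}\,\chi\big((\theta^{i'}-\theta^i+(s'+t-s)\mathbf 1)\cdot\rho_2\big)\,F\Big),$$
where $F=\psi_{s,i}^*\Pi'U_1^t\Pi''\psi_{s',i'}$. The matrix $F$ depends on $(x_1,y_2)$ but not on $x_2$, and $\|F\|_F\le1$. So $(*)$, Lemma 4.1 and the Cauchy–Schwarz inequality bound each term by $\varepsilon$. This proves (9).

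*Step 3: the partial sum is almost a squared norm.* Define
$$Z_-=\sum_{-T\le s<0}Z_s,\qquad Z_+=\sum_{0\le s<2T}Z_s,\qquad Y=\sum_{0\le s<3T}Z_s,\qquad z=\sum_{0\le s<T}\Pi Z_s .$$
All these vectors have norm $N^{O(k)}$. By (8),
$$Z_-+z\approx\Pi(Z_-+Z_+),\qquad Z_+-z\approx(I-\Pi)(Z_-+Z_+).$$
Therefore
$$\langle Z_-+z,\ Z_+-z\rangle\approx0.\tag{10}$$

Write $c_s=\langle Z,U^sZ\rangle$, so that $c_{-s}=\overline{c_s}$. By (9),
$$\langle Y,Y\rangle\approx\sum_{|s|<T}(3T-|s|)c_s,\qquad\langle Z_-,Z_+\rangle\approx\sum_{0<s<T}s\,c_s,$$
and also
$$\langle z,Y\rangle\approx\langle z,Z_+\rangle,\qquad\langle U^{3T}z,Y\rangle=\langle z,U^{-3T}Y\rangle\approx\langle z,Z_-\rangle,\qquad\langle z,U^{3T}z\rangle\approx0 .$$
For $Y'=Y-z+U^{3T}z$ these relations give
$$\begin{aligned}
\langle Y',Y'\rangle&\approx3T\sum_{|s|<T}c_s-2\operatorname{Re}\big(\langle Z_-,Z_+\rangle+\langle z,Z_+\rangle-\langle z,Z_-\rangle-\langle z,z\rangle\big)\\
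&=3T\sum_{|s|<T}c_s-2\operatorname{Re}\langle Z_-+z,\ Z_+-z\rangle .
\end{aligned}$$
The left side is nonnegative, and the last term is negligible by (10). ∎

## 5 The lower bound

**5.1 A separating functional.** Consider the following experiment.

1. Choose $x\in\mathcal X$, $y_V$ and $\omega\in\mathbb Z_N^E$ uniformly and independently.
2. Choose each $y_e$ independently by (4), using $x_e$ and $\omega_e$.

Put $\bar R=\partial\omega+\rho\in\mathbb Z^V$ and $\eta=\partial\zeta/\Lambda$. Then $R=\bar R+\eta$ and $|\eta_v|\le3/n$. The vector $\eta$ is independent of $(\omega,x_V,y_V)$.

To suppress wrap-around modulo $N$ we use the weight
$$g(\omega)=\prod_eg_1(\omega_e),\qquad g_1(s)=\beta\cos^{2n}(\pi s/N),$$
where $\beta>0$ is chosen so that $\mathbb E\,g_1^2=1$. The term $s=0$ shows that $\beta^2\le N$. The Fourier coefficients of $g_1$ are nonnegative and vanish at frequencies of absolute value greater than $n$. Also,
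$$g_1(s)^2\le N\exp(-n/4)\qquad\text{for }|s|\ge N/8.\tag{11}$$
This bound is negligible, because $n\ge k^2$ and $k$ is large.

Let $\mathcal M$ be the set of all $\theta\in\mathbb Z_N^V$ such that $|\theta_v|\le5n^2$ for more than half of the vertices. For a real random variable $F$ in the experiment, define
$$W(F)=\sum_{\theta\in\mathcal M}\mathbb E\big[F\,g(\omega)^2\,\chi(\theta\cdot\bar R)\big].$$
This number is real, since $\mathcal M=-\mathcal M$.

**5.2 The value on the slack matrix.**

LEMMA 5.1. *$W(S)\le-\frac1{2n}+N^{O(k)}\lambda^{D/2}$.*

*Proof.* We first show that $W(1)\ge1$. The term of $\theta$ in $W(1)$ is
$$\chi(\theta\cdot\delta)\ \mathbb E\big[g^2\chi(\partial^T\theta\cdot\omega)\big]\ \prod_v\mathbb E\,\chi(-2\theta_vw_v).$$
The middle factor is nonnegative. So is each factor of the product, because $w_v$ is the difference of two independent, identically distributed variables.

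The middle factor vanishes unless $|(\partial^T\theta)_e|\le2n$ for all $e$. In that case all coordinates of $\theta$ are within $2nk\le n^2$ of each other. Then $\theta\in\mathcal M$ implies $|\theta\cdot\delta|\le6n^2<N/4$. Thus every term has nonnegative real part, and the term $\theta=0$ equals $1$.

Next fix $v$, and let $F=R_v^2-\eta_v^2=\bar R_v(\bar R_v+2\eta_v)$. We show that $W(F)\approx0$. Since $|w_v|\le pn^4\le N/8$, we have $|F|=O(N^2)$.

Remove the three edges at $v$. Let $V'$ be the large component from Lemma 3.1, and fix $j\in V'$. Note that $v\notin V'$. Averaging over $\omega_e$ for the remaining edges shows that the term of any $\theta\in\mathbb Z_N^V$ vanishes unless $|\theta_i-\theta_j|\le n^2$ for all $i\in V'$.

For such $\theta$, the conditions $\theta\in\mathcal M$ and $|\theta_j|\le5n^2$ can disagree only if $4n^2\le|\theta_j|\le6n^2$. Then all $\theta_i$ with $i\in V'$ are intermediate. The variable $F$ is independent of the corresponding $w_i$, so the term is negligible by Lemma 4.1.

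We may therefore sum over all $\theta$ with $|\theta_j|\le5n^2$ in place of $\mathcal M$. The sum over $\theta_v$ then vanishes unless $\bar R_v\equiv0\pmod N$. If $\bar R_v=0$, then $F=0$. If $|\bar R_v|\ge N$, then some edge at $v$ has $|\omega_e|\ge N/8$, and the total contribution of this case is negligible by (11). Hence $W(F)\approx0$.

By independence, $W(\eta_v^2)=W(1)\,\mathbb E\eta_v^2$. It follows that
$$W(S)\approx W(1)\Big(\sum_v\mathbb E\eta_v^2-\frac1n\Big)\le W(1)\Big(\frac{9k}{n^2}-\frac1n\Big)\le-\frac1{2n}.\qquad∎$$

**5.3 The value on a factorization.**

LEMMA 5.2. *Let $F(x,y)=\operatorname{tr}A(x)B(y)$, where all $A(x)$ and $B(y)$ are positive semidefinite with trace at most $1$. Then $W(F)\ge-N^{O(k)}\lambda^{D/2}$.*

*Proof.* Apply Lemma 4.3 to $B(y_V,\cdot)$ for each $y_V$. Put $\alpha=A^{1/2}$ and $H=gG$. Averaging over $y_E$ gives
$$W(F)=\sum_{\theta\in\mathcal M}\mathbb E_{x,y_V,\omega}\ \chi(\theta\cdot\bar R)\,\|H\alpha\|_F^2.\tag{12}$$
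Expand
$$H=\sum_{\xi\in\mathbb Z_N^E}H_\xi(x_E,y_V)\,\chi(\xi\cdot\omega).$$
Since $\|G\|_F\le1$ and $\mathbb E|g|\le1$, we have $\|H_\xi\|_F\le1$.

Let $\Xi$ be the set of all $\xi$ with $|\xi_e|\le n$ for all but at most $D$ edges. The Fourier transform of $gG'\alpha$ in $\omega$ is supported on $\Xi$. By Parseval's identity, the part of $H\alpha$ with frequencies outside $\Xi$ has squared $L^2$-norm at most
$$\mathbb E\|g(G-G')\alpha\|_F^2\le N^{O(k)}\lambda^D.$$
Dropping this part changes (12) negligibly. Averaging over $\omega$ then gives
$$W(F)\approx\sum_{\xi,\xi'\in\Xi}\ \sum_{\substack{\theta\in\mathcal M\\ \partial^T\theta=\xi-\xi'}}\mathbb E_{x,y_V}\ \chi(\theta\cdot\rho)\operatorname{tr}\big((H_\xi\alpha)^*H_{\xi'}\alpha\big).\tag{13}$$

Partition $\Xi$ into classes modulo the subgroup $\partial^T\mathbb Z_N^V$. Only pairs from the same class occur in (13). Fix a class and a member $\xi_0$. For every $\xi$ in the class, choose $\theta^\xi$ with $\partial^T\theta^\xi=\xi_0-\xi$.

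We can choose $\theta^\xi$ to be small. Indeed, $|(\xi_0-\xi)_e|\le2n$ outside a set of at most $2D$ edges. Remove these edges and take the component given by Lemma 3.1. Add a multiple of $\mathbf 1$ to $\theta^\xi$ so that it vanishes at one vertex of this component. Then $|\theta^\xi_v|\le2nk\le n^2$ on the whole component.

The graph is connected, so the solutions of $\partial^T\theta=\xi-\xi'$ are exactly
$$\theta=\theta^{\xi'}-\theta^\xi+s\mathbf 1,\qquad s\in\mathbb Z_N .$$
All but at most $k/8$ coordinates of this vector are within $2n^2$ of $s$. There are three cases.

* If $|s|<T=3n^2$, then $\theta\in\mathcal M$.
* If $T\le|s|\le7n^2$, then at least $7k/8$ coordinates are intermediate. The term is negligible by Lemma 4.1, applied to $H_\xi^*H_{\xi'}$ for each fixed $x_E$.
* If $|s|>7n^2$, then $\theta\notin\mathcal M$.

Up to a negligible error, the class therefore contributes
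$$\mathbb E_{x_E}\sum_{|s|<T}\langle Z,U^sZ\rangle,\qquad\text{where }Z=\sum_{\xi\text{ in the class}}\chi(\theta^\xi\cdot\rho)\,H_\xi\,\alpha .$$
For each fixed $x_E$, Lemma 4.4 applies to $Z$. There are at most $N^{|E|}$ classes, and the claim follows. ∎

**5.4 Proofs of the theorems.**

*Proof of Theorem 3.1.* For large $k$ we have $D\ge hk/64$, and so $\lambda^{D/2}\le n^{-phk/512}$. The constants in $N^{O(k)}$ do not depend on $p$. We can therefore fix $p$ so that the error terms in Lemmas 5.1 and 5.2 are at most $n^{-2k}$.

Take a factorization of $S$ of size $r$. We rescale it by a standard argument (compare [3]). After restricting to a subspace, the matrices $B(y)$ have no common kernel. Let $\bar B$ maximize the determinant over their convex hull. Replace $B(y)$ by $\bar B^{-1/2}B(y)\bar B^{-1/2}$ and $A(x)$ by $\bar B^{1/2}A(x)\bar B^{1/2}$, so that $\bar B=I$.

Differentiating the determinant at $I$ in the direction of $B(y)$ gives $\operatorname{tr}B(y)\le r$. Moreover, $\operatorname{tr}A(x)=\operatorname{tr}A(x)\bar B\le\max S\le n^{2p+1}$. So Lemma 5.2 applies to $S/(rn^{2p+1})$. Together with Lemma 5.1 it gives
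$$-r\,n^{2p+1}\,n^{-2k}\le W(S)\le-\frac1{4n}.$$
Hence $r\ge n^k$ once $k\ge2p+3$. ∎

*Proof of Theorem 1.1.* Given $d$ and $m$, let $k$ and $n$ be the largest even integers with $C_1k\le d$ and $n^{21p}\le m$. If $C$ is large enough, then $k$ is sufficiently large and
$$k\ge\frac d{2C_1},\qquad n\ge m^{1/(42p)}\ge d^2\ge k^2 .$$
Take the polytope of Section 3 and add $d-C_1k$ coordinates ranging over $[0,1]$. It has at most $3kn^{20p}+2d\le m$ inequalities, and its coefficients and coordinates are bounded by $m$. Choose $c>0$ so small that $n^k\ge2m^{cd}$ and $k/n\le m^{-c}$.

Let $Q=\pi(\mathcal D)\supseteq P_I$ have a lift of size $r<m^{cd}$. Suppose that $L_x\ge1/n$ on $Q$ for all $x$. We derive a factorization as in [6, 11]. After passing to a face of the semidefinite cone, $\mathcal D$ contains a positive definite matrix. Semidefinite duality then gives $A(x)\succeq0$ and $\mu_x\ge0$ with
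$$L_x(\pi(X))-\frac1n=\operatorname{tr}A(x)X+\mu_x\qquad(X\in\mathcal D).\tag{14}$$
For $y\in\mathcal Y$, choose $B(y)\in\mathcal D$ with $\pi(B(y))=\hat y$. By Lemma 3.2, the matrices $A(x)\oplus\mu_x$ and $B(y)\oplus1$ form a factorization of $S$. Its size is at most $r+1<n^k$, contrary to Theorem 3.1.

So $L_x(z^*)<1/n$ for some $x\in\mathcal X$ and $z^*\in Q$, whereas $L_x\ge1/k$ on $P_I$. The function $kL_x$ has the required properties. The distance from $z^*$ to $P_I$ is at least $(1/k-1/n)\,n^{-3p}\ge1/m$. In particular $Q\ne P_I$. ∎

*Proof of Corollary 1.1.* We may assume $1\le q\le d$. Put $\mathcal D_\sigma=\operatorname{conv}(\mathcal D\cap\sigma^{-1}(\mathbb Z^q))$.

We use a theorem of Cevallos, Weltge and Zenklusen [4, Theorem 10], which holds for any convex set $\mathcal D$ and any $0<\epsilon\le1$. It provides $(1+q/\epsilon)^{O(q)}$ affine sections $\mathcal D_j$ of $\mathcal D$ whose convex hull contains $\mathcal D_\sigma$ and has the following property. If an affine function takes values in $[a,b]$ on $\mathcal D_\sigma$, then it is at least $a-\epsilon(b-a)$ on every $\mathcal D_j$.

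On $\mathcal D_\sigma$, the function $L_x\circ\pi$ takes values in $[1/k,n^{12p}]$. With $\epsilon=n^{-13p}$ it is at least $1/n$ on every $\mathcal D_j$. The number of sections is at most $m^{Cq}$ if $C$ is large enough.

Apply (14) to each nonempty section, obtaining $A_j(x)$ and $\mu_{j,x}$. Write $\hat y$ as a convex combination $\sum_jt_j\pi(X_j)$ with $X_j\in\mathcal D_j$. The block diagonal matrices
$$\bigoplus_j\big(A_j(x)\oplus\mu_{j,x}\big)\qquad\text{and}\qquad\bigoplus_jt_j\,(X_j\oplus1)$$
form a factorization of $S$. Therefore $m^{Cq}(r+1)\ge n^k\ge2m^{cd}$, and $r\ge m^{cd-Cq}$. ∎
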